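\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Hor}{\mathcal{H}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
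\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Global Reduction by Symmetry in Obstacle Avoidance Problems\\ on Riemannian Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reduced equations of the variational obstacle avoidance problem on a Riemannian homogeneous space $G/K$ globally in space and time. The reduction theorem of Goodman and Colombo is extended to locally Lipschitz potentials, so that it applies to the distance from any closed obstacle, across the cut locus. When $G$ admits a bi-invariant metric, we prove that three properties are equivalent: distances are given by the Lie exponential map; all reduced solutions are global and obey the same speed bound as in Euclidean space; and $G/K$ is a geodesic orbit space. We also give a topological criterion for blow-up in finite time, and classify the diagonal left-invariant metrics on $\SO(n)$ and the homogeneous metrics on spheres whose reduced equations are complete. For a rigid body with any Lipschitz potential, completeness holds exactly when two principal moments of inertia coincide.
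\end{abstract}

\section{Introduction}

Riemannian cubics are the critical curves of the total squared covariant acceleration. Since the work of Noakes, Heinzinger and Paden \cite{NHP} and of Crouch and Silva Leite \cite{CSL}, they have been a standard tool for planning smooth motions on curved configuration spaces. Bloch, Camarinha and Colombo \cite{BCC,BCC2} took obstacles into account by adding to the action a repulsive potential $V$, usually a decreasing function of the distance to the obstacle. The critical curves are then called modified cubics. Existence of minimizers and safety guarantees were established in \cite{GCexist}.

On Lie groups and homogeneous spaces, the fourth-order equation for these curves can be moved to the Lie algebra. For $V=0$ this is done in \cite{ACC,GHMRV,Noakes,ZN}, among other places. Goodman and Colombo \cite{GC} obtained the reduced equations for smooth symmetry breaking potentials on every Riemannian homogeneous space $G/K$. They also used a bi-invariant metric on $G$ to express the obstacle force through the Lie logarithm. Their later papers treat sufficient conditions \cite{GCsuff}, collision avoidance \cite{GCcoll} and first-order problems with non-horizontal lifts \cite{GCgauge}.

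This theory is local in two respects. First, on a compact space a function of the distance with negative derivative is never differentiable everywhere, and the formulas for the force in \cite{GC} require the agent and the obstacle to share a geodesically convex neighborhood. Second, the reduction identifies the modified cubics on $[a,b]$ with those reduced solutions which survive until time $b$, and does not say which ones do. This matters for any method that integrates the reduced equations from initial data. For $V=0$, cubics extend to all times on groups with bi-invariant metrics \cite{Noakes}. Pauley \cite{Pauley} proved the same on complete locally symmetric spaces of non-negative curvature, and showed that it fails in negative curvature. Cubics of the rigid body metric are studied in \cite{NR}, but to our knowledge their extendibility has not been decided.

The paper makes the following contributions. (i) Theorem \ref{thm:reduction} extends the reduction theorems of \cite[Sections 3.1 and 4.1]{GC} to all locally Lipschitz potentials, with the optimal regularity of critical curves and in a form that involves no curvature tensor. (ii) Our main result, Theorem \ref{thm:main}, concerns arbitrary invariant metrics on $G/K$, where $G$ admits a bi-invariant metric. It shows that the obstacle force is given globally by the Lie exponential map on geodesic orbit spaces, and that the underlying distance formula holds on no other space. (iii) The same theorem shows that these are exactly the spaces on which, for an $L$-Lipschitz potential, all modified cubics extend to $\R$ and satisfy
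\[
|\dot q(t)|\le C\big(|\dot q(0)|+|D_t\dot q(0)|\,|t|+|\mu(0)|\,t^2+L|t|^3\big),
\]
where $\mu$ is the momentum. Even for $V=0$, this carries extendibility from compact symmetric spaces to all compact geodesic orbit spaces, including the naturally reductive and the weakly symmetric ones. The key step is a uniform bound on the generators of geodesics (Lemma \ref{lem:bounded}). (iv) Propositions \ref{prop:euler} and \ref{prop:persist} give a topological criterion under which some solution blows up in finite time, whatever the Lipschitz potential. Finally, (v) Theorem \ref{thm:son} and Corollary \ref{cor:spheres} decide completeness for all diagonal left-invariant metrics on $\SO(n)$ and all homogeneous metrics on spheres. In particular, the rigid body equations of \cite[Section 3.3]{GC} are incomplete whenever the three moments of inertia are distinct.

Section \ref{sec:background} collects the background on homogeneous spaces and Lipschitz potentials. Section \ref{sec:reduction} derives the reduced equations. Section \ref{sec:go} treats geodesic orbit spaces. Section \ref{sec:beyond} studies completeness and blow-up for other metrics, and ends with rigid bodies and spheres.

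\section{Riemannian Homogeneous Spaces}\label{sec:background}

We work throughout under the following assumption.
\begin{quote}
\textbf{H1:} $G$ is a connected Lie group, $K$ is a closed subgroup with Lie algebra $\s$, and $H=G/K$ carries a $G$-invariant Riemannian metric. A linear complement $\h$ of $\s$ in $\g$ is fixed.
\end{quote}
Lie groups with left-invariant metrics are the case $K=\{e\}$. Let $\Hor$ and $\Ver$ be the projections of $\g$ onto $\h$ and $\s$. We put $o=eK$ and identify $\h$ with the Euclidean space $T_oH$. For $g\in G$ and $y\in\h$, the push-forward of $y$ is written $gy\in T_{go}H$. A \emph{horizontal lift} of a curve $q$ is a curve $g$ in $G$ with $q=go$ and $\xi:=g^{-1}\dot g\in\h$. In that case $\dot q=g\xi$, and $g$ is as regular as $q$. The Levi-Civita connection of $H$ is $\nabla$, the covariant derivative along a curve is $D_t$, and $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$.

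Each $X\in\g$ generates a Killing field $X^*$ on $H$ with $X^*(o)=\Hor X$. Define the skew-symmetric Nomizu operator $\Lambda_X$ on $\h$ and the quadratic \emph{Euler field} $B:\h\to\h$ by
\[
\Lambda_Xy=\nabla_yX^*,\qquad \ip{B(x)}{y}=\ip{x}{\Hor[x,y]}.
\]
In the notation of \cite{GC}, $B(x)=\Hor(\ad_x^\dagger x)$. We write $B'(x)$ for the derivative of $B$ and $B'(x)^T$ for its adjoint. The definition gives the first identity below, and differentiation gives the second:
\begin{equation}\label{eq:B}
\ip{B(x)}{x}=0,\qquad B'(x)^Tx=-B(x).
\end{equation}
The next lemma is classical.

\begin{lemma}\label{lem:nomizu}
For $x,y\in\h$ and $Z\in\s$ we have $\Lambda_Zy=\Hor[Z,y]$ and $\Lambda_xx=-B(x)$. If $g$ is a horizontal lift and $y(t)\in\h$, then $D_t(gy)=g(\dot y+\Lambda_\xi y)$.
\end{lemma}
\begin{proof}
Evaluating $\nabla_{X^*}Y^*-\nabla_{Y^*}X^*=-[X,Y]^*$ at $o$ gives $\Lambda_X\Hor Y-\Lambda_Y\Hor X=\Hor[X,Y]$. This contains the first identity. It also gives $\ip{\Lambda_xx}{y}=-\ip{x}{\Lambda_yx+\Hor[x,y]}=-\ip{B(x)}{y}$. By invariance and the product rule, it suffices to check the last identity at $t=0$ for constant $y$ and $g=\Exp(t\xi)$. If $c(0)=o$ and $c'(0)=y$, then at $s=t=0$ we have $D_t\partial_s(\Exp(t\xi)c(s))=D_s\xi^*(c(s))=\Lambda_\xi y$.
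\end{proof}

The space $G/K$ is a \emph{geodesic orbit space} if every geodesic through $o$ has the form $\Exp(tY)o$ with $Y\in\g$. The orbit of $Y=x+Z$ has constant speed $|x|$, and its acceleration at $o$ is $\Lambda_{x+Z}x$. This yields the criterion of Kowalski and Vanhecke \cite{KV}: $G/K$ is a geodesic orbit space if and only if
\begin{equation}\label{eq:go}
B(x)\in\Hor[\s,x]\quad\text{for every }x\in\h.
\end{equation}
Examples are the naturally reductive spaces, where $B=0$, and the weakly symmetric spaces with their connected isometry groups \cite{BKV}.

\subsection{Lipschitz Potentials}

Let $V:H\to\R$ be locally Lipschitz. Its generalized gradient $\partial V(p)\subset T_pH$, in the sense of Clarke \cite{Clarke}, is the convex hull of all limits of $\grad V(p_k)$, where $p_k\to p$ through points of differentiability. The map $\partial V$ is upper semicontinuous with nonempty compact convex values. Its support function $V^\circ(p;X)=\max_{\zeta\in\partial V(p)}\ip{\zeta}{X}$ dominates the upper directional derivative of $V$. If $V$ is $C^1$, then $\partial V=\{\grad V\}$. We set
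\[
\F(g):=g^{-1}\partial V(go)\subset\h .
\]

Let $\Ob\subset H$ be a nonempty closed obstacle and $r=d(\cdot,\Ob)$. A \emph{distance potential} is a function $V=f\circ r$, where $f\in C^1([0,\infty))$ has bounded derivative and $f'(0)=0$. Such a potential is globally Lipschitz. In \cite{GC}, $\Ob$ is a point and $f(r)=\tau/(1+(r/D)^{2N})$. For $p\notin\Ob$, let $U(p)$ be the set of unit initial velocities of the shortest geodesics from $p$ to $\Ob$. We recall the standard description of $\partial V$.

\begin{lemma}\label{lem:distance}
For a distance potential, $\partial V(p)=-f'(r(p))\conv U(p)$ if $p\notin\Ob$, and $\partial V(p)=\{0\}$ if $p\in\Ob$.
\end{lemma}
\begin{proof}
The chain rule gives $\partial V=f'(r)\,\partial r$ off $\Ob$, and $f'(0)=0$ gives the claim on $\Ob$. Suppose that $r$ is differentiable at $p'\notin\Ob$ and $\nu\in U(p')$. Then $dr(\nu)=-1$ and $|\grad r|\le1$, so $\grad r(p')=-\nu$. Limits of shortest geodesics are shortest, hence $\partial r(p)\subset-\conv U(p)$. Conversely, let $\gamma$ be a shortest unit speed geodesic from $p$ to $\Ob$. For small $s>0$,
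\[
r(p)-d(p,\cdot)\le r\le d(\cdot,\gamma(2s))+r(p)-2s .
\]
Both bounds are smooth near $\gamma(s)$ and agree at that point. Thus $\grad r(\gamma(s))=-\dot\gamma(s)$, and letting $s\to0$ gives $-\dot\gamma(0)\in\partial r(p)$.
\end{proof}

\section{Reduction of the Variational Obstacle Avoidance Problem}\label{sec:reduction}

Let $\Omega$ be the manifold of $W^{2,2}$ curves $q:[a,b]\to H$ with prescribed positions and velocities at $a$ and $b$. The space $T_q\Omega$ consists of the $W^{2,2}$ fields $X$ along $q$ such that $X$ and $D_tX$ vanish at both ends.

\medskip
\noindent\textbf{(P) Obstacle avoidance problem:} Given a locally Lipschitz potential $V$, minimize
\[
J(q)=J_0(q)+\int_a^bV(q)\,dt,\qquad J_0(q)=\frac12\int_a^b|D_t\dot q|^2dt,\qquad q\in\Omega .
\]

We call $q$ \emph{critical} if $dJ_0(q)X+\int_a^bV^\circ(q;X)\,dt\ge0$ for all $X\in T_q\Omega$. For smooth $V$ this is the usual notion. Local minimizers are critical, by Fatou's lemma applied to the bounded difference quotients of $V(\exp_q(sX))$. The smooth case of the next result is in \cite{BCC}.

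\begin{proposition}\label{prop:EL}
A curve $q\in\Omega$ is critical if and only if it belongs to $W^{4,\infty}$ and
\begin{equation}\label{eq:EL}
D_t^3\dot q+R(D_t\dot q,\dot q)\dot q\in-\partial V(q)\quad\text{almost everywhere}.
\end{equation}
\end{proposition}
\begin{proof}
Trivialize $TH$ along $q$ by a parallel orthonormal frame, and put $u=D_t\dot q$. The first variation is $dJ_0(q)X=\int\ip{D_t^2X+R(X,\dot q)\dot q}{u}\,dt$. The measurable selections $\zeta(t)\in\partial V(q(t))$ form a closed, bounded, convex subset of $L^2$. Its image in $(T_q\Omega)^*$ is therefore convex and weakly compact. By measurable selection of maximizers, the support function of this image is $X\mapsto\int V^\circ(q;X)\,dt$.

The Hahn--Banach theorem now shows that $q$ is critical if and only if $-dJ_0(q)$ lies in the image. This means that $D_t^2u=-R(u,\dot q)\dot q-\zeta$ in the sense of distributions, for some selection $\zeta$. The right-hand side is in $L^2$, so $u\in W^{2,2}$. The right-hand side is then bounded, so $u\in W^{2,\infty}$ and the components of $\dot q$ are in $W^{3,\infty}$. The curve and its frame solve a smooth differential equation driven by these components, which gives $q\in W^{4,\infty}$.
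\end{proof}

Solutions of \eqref{eq:EL} on any interval will be called \emph{modified cubics}, and \emph{cubics} if $V=0$.

\subsection{The Reduced Equations}

To $(\xi,\eta,m)\in\h^3$ we associate a \emph{momentum} $\mu\in\g^*$ and an \emph{energy} $E$:
\[
\mu(X)=\ip{m}{\Hor X}+\ip{\eta}{\Hor[\Ver X,\xi]},\qquad
E=\tfrac12|\eta|^2+\ip{\eta}{B(\xi)}+\ip{m}{\xi}.
\]
The \emph{reduced system}, for locally absolutely continuous curves in $G\times\h^3$, is
\begin{align}
\dot g&=g\xi,\qquad \dot\xi=\eta+B(\xi),\qquad \dot\eta=-B'(\xi)^T\eta-m,\label{eq:R1}\\
\ip{\dot m}{y}&=\mu([\xi,y])+\ip{F}{y}\quad\text{for all }y\in\h,\qquad F\in\F(g).\label{eq:R2}
\end{align}
The following identities express Noether's theorem in the presence of a force. For $V=0$, the conservation of $E$ is well known \cite{CSC}, and momentum variables for cubics are used in \cite{ACC,GHMRV}.

\begin{lemma}\label{lem:noether}
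Let $g$ be a horizontal lift of a $W^{4,\infty}$ curve $q$. Define $\xi,\eta,m$ by \eqref{eq:R1}, and put $F=-g^{-1}\big(D_t^3\dot q+R(D_t\dot q,\dot q)\dot q\big)$. Then $D_t\dot q=g\eta$ and, for all $X\in\g$,
\begin{align}
\dot\mu(X)&=\mu([\xi,X])+\ip{F}{\Hor X},\label{eq:mu}\\
\dot E&=\ip{F}{\xi},\qquad \frac{d^2}{dt^2}|\xi|^2=3|\eta|^2-2E.\label{eq:E}
\end{align}
\end{lemma}
\begin{proof}
Put $u=D_t\dot q$. Lemma \ref{lem:nomizu} gives $u=g\eta$ and $D_tu=g(\dot\eta+\Lambda_\xi\eta)$. Define $P(t)\in\g^*$ by $P(X)=\ip{u}{D_tX^*}-\ip{D_tu}{X^*}$. Since $X^*$ is Killing, $D_t^2X^*=-R(X^*,\dot q)\dot q+\nabla_uX^*$ and $\ip{u}{\nabla_uX^*}=0$. Hence
\[
\dot P(X)=\ip{u}{D_t^2X^*}-\ip{D_t^2u}{X^*}=\ip{gF}{X^*}.
\]
The field $(\Ad_gX)^*$ is the push-forward of $X^*$ by $g$, so
\[
P(\Ad_gX)=\ip{\eta}{\Lambda_X\xi}-\ip{\dot\eta+\Lambda_\xi\eta}{\Hor X}.
\]
For $X\in\s$ this equals $\ip{\eta}{\Hor[X,\xi]}$. For $X\in\h$ we have $\Lambda_X\xi+\Lambda_\xi X=-B'(\xi)X$, so it equals $\ip{m}{X}$. Thus $\mu=P\circ\Ad_g$, and differentiation gives \eqref{eq:mu}.

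Taking $X=\xi$ gives $\ip{m}{\xi}=-\ip{\eta}{B(\xi)}-\ip{D_tu}{\dot q}$, that is, $E=\frac12|u|^2-\ip{D_tu}{\dot q}$. Therefore $\dot E=-\ip{D_t^2u}{\dot q}=\ip{F}{\xi}$. Finally, $\frac{d^2}{dt^2}|\dot q|^2=2|u|^2+2\ip{D_tu}{\dot q}=3|u|^2-2E$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Assume \textbf{H1}, let $V$ be locally Lipschitz, and let $g$ be a horizontal lift of $q\in\Omega$. Then $q$ is critical for \textbf{(P)} if and only if $g$ is the first component of a solution of \eqref{eq:R1}--\eqref{eq:R2}. Every solution satisfies \eqref{eq:mu} and \eqref{eq:E}.
\end{theorem}
\begin{proof}
If $q$ is critical, Proposition \ref{prop:EL} shows that the force $F$ of Lemma \ref{lem:noether} lies in $\F(g)$. The restriction of \eqref{eq:mu} to $\h$ is then \eqref{eq:R2}. Conversely, for a solution on a compact interval $m$ is Lipschitz, so \eqref{eq:R1} gives $g\in W^{4,\infty}$. Comparing \eqref{eq:R2} with \eqref{eq:mu} shows that the force in \eqref{eq:R2} is the one in Lemma \ref{lem:noether}. This gives \eqref{eq:EL}, as well as \eqref{eq:mu} and \eqref{eq:E}.
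\end{proof}

\begin{remark}
For smooth $V$ we have $F=g^{-1}\grad V(go)$, and $\xi,\eta$ are the variables of \cite{GC}. If the metric and $\h$ are induced by a bi-invariant metric on $G$, then $B=0$, and eliminating $\eta$ and $m$ gives
\[
\dddot\xi+\Hor[\xi,\ddot\xi]+[\xi,\Ver[\dot\xi,\xi]]+F=0 .
\]
This contains the equations of \cite{GC} for bi-invariant groups and for symmetric spaces. If $V$ is invariant under a closed subgroup $S$, then $\F(g)$ depends only on the advected parameter $g^{-1}S\in G/S$, which can replace $g$ in the system.
\end{remark}

We record two further properties. First, the right-hand side of the reduced system is upper semicontinuous with nonempty compact convex values. Solutions therefore exist locally for all initial data, and can be continued while they stay in a compact set \cite[Chapter 2]{Filippov}. On a bounded time interval it suffices for this that $w=(\xi,\eta,m)$ stay bounded, since left-invariant metrics on $G$ are complete. We call the system \emph{complete} if every solution extends to $\R$. Second, the equations for $w$ have the form
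\begin{equation}\label{eq:scaling}
\dot w=Q(w)+(0,0,F),\qquad Q(\delta_\lambda w)=\lambda\,\delta_\lambda Q(w),\qquad \delta_\lambda w:=(\lambda\xi,\lambda^2\eta,\lambda^3m),
\end{equation}
where $Q$ is a polynomial map.

\subsection{Example 1: Modified Cubics at the Cut Locus}

Let $H$ be compact, $\Ob\ne H$, and $f'<0$ on $(0,\infty)$. A point $p$ farthest from $\Ob$ minimizes $V=f\circ r$, so the constant curve at $p$ is a global minimizer for its boundary data. Its force is $F=0$, whereas every single shortest geodesic to $\Ob$ gives a force of norm $|f'(r(p))|>0$. The convex hull in the reduced equations is therefore necessary.

Next take $\SO(3)$ with a bi-invariant metric and $\Ob=\{e\}$. The cut locus is the surface of half-turns, and there $U(p)=\{\nu,-\nu\}$ with $\nu$ a unit normal. Along a solution crossing this surface transversally, $F$ has opposite nonzero one-sided limits. Hence the class $W^{4,\infty}$ in Proposition \ref{prop:EL} cannot be replaced by $C^4$.

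\section{Global Reduction on Geodesic Orbit Spaces}\label{sec:go}

The explicit formulas of \cite{GC} use a bi-invariant metric on $G$, and we now assume that one exists.
\begin{quote}
\textbf{H2:} \textbf{H1} holds, $\g$ has an $\Ad(G)$-invariant inner product $\ip{\cdot}{\cdot}_{\Bi}$, and $\h$ is the orthogonal complement of $\s$ for this inner product.
\end{quote}
The invariant metric on $H$ remains arbitrary, and every compact connected homogeneous Riemannian manifold has such a presentation. Under \textbf{H2}, the space $\h$ is $\Ad(K)$-invariant and $B$ is $\Ad(K)$-equivariant. Thus $\h$ defines a principal connection and horizontal lifts always exist, so completeness means that every modified cubic extends to $\R$.

We measure elements of $\s$ and $\g^*$ with $\ip{\cdot}{\cdot}_{\Bi}$, and let $C$ denote constants that depend only on the data in \textbf{H2}. If $V$ is $L$-Lipschitz, then $|F|\le L$. The operator $\ad_\xi$ is skew-symmetric for $\ip{\cdot}{\cdot}_{\Bi}$, so \eqref{eq:mu} gives
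\begin{equation}\label{eq:mubound}
|m(t)|+|\mu(t)|\le C\big(|\mu(0)|+L|t|\big).
\end{equation}

When $B=0$, this bounds $\ddot\xi=-m$, which is the classical argument for bi-invariant groups \cite{Noakes}. In general we must control the term $\ip{\eta}{B(\xi)}$ of the energy. On a geodesic orbit space it equals $\mu(Z)$, where $[Z,\xi]=B(\xi)$. A choice of $Z$ for each $\xi$ is called a geodesic graph. It is typically a rational function with singularities \cite{KN}, so compactness of the unit sphere does not bound it.

\begin{lemma}\label{lem:bounded}
Let $G/K$ be a geodesic orbit space satisfying \textbf{H2}. There is a constant $\kappa$ such that for every $\xi\in\h$ some $Z\in\s$ satisfies $[Z,\xi]=B(\xi)$ and $|Z|\le\kappa|\xi|$.
\end{lemma}
\begin{proof}
By homogeneity we may take $|\xi|=1$. Choose any $Z$ with $[Z,\xi]=B(\xi)$. Fix a maximal abelian subalgebra $\mathfrak t$ of the compact Lie algebra $\s$. After applying an element of $\Ad(K)$ to both $\xi$ and $Z$, we may assume that $Z\in\mathfrak t$. Write $\xi=\sum_{\alpha\in A}\xi_\alpha$, where the $\xi_\alpha\ne0$ lie in the mutually orthogonal weight spaces of $\mathfrak t$ in $\h\otimes\mathbb C$. By equivariance of $B$, the curve
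\[
x(t)=e^{t\ad_Z}\xi=\sum_{\alpha\in A}e^{i\alpha(Z)t}\xi_\alpha
\]
solves $\dot x=B(x)$. We first bound its frequencies.

Let $n=\dim\h$, and let $\ell>0$ be a Lipschitz constant for $B$ on the closed unit ball. The set $A$ has at most $n$ elements. Hence, for some $\omega\in\{\ell,2\ell,\dots,2^n\ell\}$, the interval $(\omega,2\omega]$ contains none of the numbers $|\alpha(Z)|$, $\alpha\in A$. Split $x=x_-+x_+$ into the terms with $|\alpha(Z)|\le\omega$ and those with $|\alpha(Z)|>2\omega$. Both parts are real, and $|x_-(t)|\le1$.

Let $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ be the inner product and norm obtained by averaging over $t\in\R$. Since $B$ is quadratic, all frequencies of $B(x_-)$ lie in $[-2\omega,2\omega]$. Thus both $\dot x_-$ and $B(x_-)$ are orthogonal to $\dot x_+$, and
\[
\|\dot x_+\|_2^2=(\dot x,\dot x_+)_2=\big(B(x)-B(x_-),\dot x_+\big)_2\le\ell\,\|x_+\|_2\|\dot x_+\|_2 .
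\]
On the other hand, Parseval's identity gives $\|\dot x_+\|_2\ge2\omega\|x_+\|_2\ge2\ell\|x_+\|_2$. Therefore $x_+=0$, which means that $|\alpha(Z)|\le2^n\ell$ for all $\alpha\in A$.

Now replace $Z$ by its projection onto the orthogonal complement of $\bigcap_{\alpha\in A}\ker\alpha$ in $\mathfrak t$. This changes neither the numbers $\alpha(Z)$ nor $[Z,\xi]$. On that complement $\max_{\alpha\in A}|\alpha(\cdot)|$ is a norm, so $|Z|\le C_A2^n\ell$. Only finitely many sets $A$ of weights occur, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
Under \textbf{H2}, the following are equivalent.
\begin{enumerate}
\item[(a)] $G/K$ is a geodesic orbit space.
\item[(b)] For every $p\in H$ there is $Y\in\g$ with $\Exp(Y)o=p$ and $|\Hor Y|=d(o,p)$.
\item[(c)] There is a constant $C$ such that, for every $L\ge0$ and every $L$-Lipschitz potential, the reduced system is complete and all its solutions satisfy
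\begin{equation}\label{eq:main}
|\xi(t)|\le C\big(|\xi(0)|+|\eta(0)|\,|t|+|\mu(0)|\,t^2+L|t|^3\big).
\end{equation}
\item[(d)] For some $L$-Lipschitz potential and some $C$, every solution defined at time $0$ satisfies \eqref{eq:main} on its interval of definition.
\end{enumerate}
If these conditions hold, then for every distance potential and every $g$ with $go\notin\Ob$,
\begin{equation}\label{eq:force}
r:=r(go)=\min\{|\Hor Y|:\ g\Exp(Y)o\in\Ob\},\qquad
\F(g)=-\frac{f'(r)}{r}\conv\{\Hor Y:\ Y\text{ is a minimizer}\}.
\end{equation}
In both formulas $Y$ may be restricted to the cone $|\Ver Y|\le\kappa|\Hor Y|$.
\end{theorem}
\begin{proof}
\emph{(a)$\Leftrightarrow$(b).} The curve $\Exp(tY)o$, $0\le t\le1$, has length $|\Hor Y|$. Under (a), every shortest geodesic from $o$ is such a curve, and by Lemma \ref{lem:bounded} we can take $Y$ in the stated cone. This gives (b) and the formula for $r$. A minimizing $Y$ in \eqref{eq:force} gives a shortest curve of constant speed from $go$ to $\Ob$. Hence the vectors $g\Hor Y/r$ are exactly the elements of $U(go)$, and Lemma \ref{lem:distance} gives the formula for $\F$. Conversely, apply (b) to $p=\exp_o\xi$ with $|\xi|$ below the injectivity radius. The resulting orbit is a shortest curve of constant speed, so it is the geodesic $\exp_o(t\xi)$. This proves (a).

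\emph{(a)$\Rightarrow$(c).} The system is invariant under $(t,\xi,\eta,m)\mapsto(-t,-\xi,\eta,-m)$, so it suffices to consider a solution on $[0,T]$. Put $M=\max_{[0,T]}|\xi|$ and $\sigma=|\mu(0)|+LT$. At each time choose $Z$ as in Lemma \ref{lem:bounded}; no regularity of this choice is needed. By \eqref{eq:mubound},
\[
\big|E-\tfrac12|\eta|^2\big|=|\mu(\xi+Z)|\le C|\mu||\xi|\le C\sigma M .
\]
By \eqref{eq:E}, $|E(t)-E(0)|\le LTM\le\sigma M$. Together these give
\begin{equation}\label{eq:eta}
|\eta(t)|^2\le|\eta(0)|^2+C\sigma M,\qquad 0\le t\le T.
\end{equation}
By \eqref{eq:B}, $\frac{d}{dt}|\xi|\le|\eta|$ almost everywhere. Hence
\[
M\le|\xi(0)|+T|\eta(0)|+T\sqrt{C\sigma M}\le|\xi(0)|+T|\eta(0)|+\tfrac12M+\tfrac12C\sigma T^2,
\]
which proves \eqref{eq:main}. By \eqref{eq:mubound}, \eqref{eq:main} and \eqref{eq:eta}, $w$ is bounded on bounded time intervals. So the system is complete.

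\emph{(c)$\Rightarrow$(d)} is immediate.

\emph{(d)$\Rightarrow$(a).} Suppose that \eqref{eq:go} fails at $\xi_0$, and let $\nu\ne0$ be the component of $B(\xi_0)$ orthogonal to $[\s,\xi_0]$. Both $B(\xi_0)$ and $[\s,\xi_0]$ are orthogonal to $\xi_0$, so $\ip{\nu}{\xi_0}=0$. At $w_0=(\xi_0,-2\nu,0)$ we have $\mu=0$ and $E=2|\nu|^2-2|\nu|^2=0$.

Let $w=(\xi,\eta,m)$ be the solution of $\dot w=Q(w)$ with $w(0)=w_0$, on its maximal interval $[0,t_*)$, and put $\rho=|\xi|^2$. By \eqref{eq:E}, $E\equiv0$ and $\ddot\rho=3|\eta|^2$. Also $\dot\rho=2\ip{\xi}{\eta}$ vanishes at $0$. Thus $\rho\ge\rho(0)>0$ and $\dot\rho^2\le\frac43\rho\ddot\rho$, so that
\[
\frac{d^2}{dt^2}\rho^{1/4}=\tfrac14\rho^{-7/4}\big(\rho\ddot\rho-\tfrac34\dot\rho^2\big)\ge0,
\]
with strict inequality at $t=0$. If $t_*=\infty$, then $\rho^{1/4}$ grows at least linearly, and $|\xi|$ at least quadratically. If $t_*<\infty$, then $\xi$ is unbounded, because for given $\xi$ the equations for $(\eta,m)$ are linear. In both cases there is $t_1\in(0,t_*)$ with
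\begin{equation}\label{eq:violate}
|\xi(t_1)|>C\big(|\xi_0|+2|\nu|t_1\big),
\end{equation}
where $C$ is the constant in (d).

Now let $w^\lambda$ be a maximal solution for the potential in (d) with $w^\lambda(0)=\delta_\lambda w_0$. Its initial momentum is zero. By \eqref{eq:scaling}, $\tilde w^\lambda(t)=\delta_{1/\lambda}w^\lambda(t/\lambda)$ starts at $w_0$ and solves \eqref{eq:scaling} with a force of norm at most $L\lambda^{-4}$. By Gronwall's inequality, it exists on $[0,t_1]$ for large $\lambda$ and converges there to $w$ as $\lambda\to\infty$. Applying \eqref{eq:main} to $w^\lambda$ at time $t_1/\lambda$ gives
\[
|\tilde\xi^\lambda(t_1)|\le C\big(|\xi_0|+2|\nu|t_1+L\lambda^{-4}t_1^3\big).
\]
In the limit this contradicts \eqref{eq:violate}.
\end{proof}

\begin{remark}
For a bi-invariant group, $\Ob=\{g_0\}$ and $g$ near $g_0$, the only minimizer in \eqref{eq:force} is $Y=-\Log(g_0^{-1}g)$. This recovers the force of \cite[Section 3.2]{GC}. Each of the four terms in \eqref{eq:main} is needed already for $H=\R$ with a linear potential.
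\end{remark}

\begin{corollary}\label{cor:shooting}
Let $G/K$ be a geodesic orbit space satisfying \textbf{H2}, and let $V\ge0$ be smooth and Lipschitz. Fix $g(a)$ and $\xi(a)$. Then $(\eta(a),m(a))\mapsto q$ is a bijection from $\h^2$ onto the set of modified cubics on $[a,b]$ with the corresponding initial position and velocity. The shooting map $(\eta(a),m(a))\mapsto(q(b),\dot q(b))$ is a smooth surjection from all of $\h^2$ onto $TH$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, the reduced system is a complete smooth vector field, and Theorem \ref{thm:reduction} gives the bijection. Problem \textbf{(P)} has a minimizer for all boundary data when $V$ is smooth and non-negative and the manifold is complete and connected \cite{GCexist}. This gives surjectivity.
\end{proof}

\section{Completeness and Blow-up for Other Invariant Metrics}\label{sec:beyond}

Outside the geodesic orbit class the estimate \eqref{eq:main} fails, but the system may still be complete. Under \textbf{H2}, define the inertia operator $\I$ on $\h$ by $\ip{x}{y}=\ip{\I x}{y}_{\Bi}$. Then
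\begin{equation}\label{eq:inertia}
B(x)=\I^{-1}\Hor[\I x,x].
\end{equation}
We speak of a \emph{chain metric} if there are subalgebras $\s=\g_0\subset\g_1\subset\dots\subset\g_k=\g$ such that $\I$ is a scalar $\lambda_j$ on the $\Bi$-orthogonal complement $\h_j$ of $\g_{j-1}$ in $\g_j$, for every $j$.

\begin{proposition}\label{prop:chain}
For a chain metric and any Lipschitz potential, the reduced system is complete.
\end{proposition}
\begin{proof}
For $i<j$, the operators $\ad_x$ with $x\in\h_i$ preserve $\h_j$ and are skew-symmetric on it. By \eqref{eq:inertia}, the $\h_j$-component of $B$ is
\[
B_j(\xi)=\sum_{i<j}(\lambda_i/\lambda_j-1)[\xi_i,\xi_j].
\]
Hence $\ip{B(\xi)}{\xi_j}=0$ and $\ip{\eta}{B'(\xi)\eta_j}=\sum_{l>j}(\lambda_j/\lambda_l-1)\ip{\eta_l}{[\eta_j,\xi_l]}$. So \eqref{eq:R1} gives, almost everywhere,
\[
\Big|\frac{d}{dt}|\xi_j|\Big|\le|\eta_j|,\qquad
\Big|\frac{d}{dt}|\eta_j|\Big|\le|m|+C\sum_{l>j}|\xi_l||\eta_l| .
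\]
By \eqref{eq:mubound} and downward induction on $j$, all components are bounded on bounded time intervals.
\end{proof}

\subsection{A Topological Criterion for Blow-up}

We return to assumption \textbf{H1}. Call $c\in\h\setminus\{0\}$ a \emph{blow-up direction} if
\[
q(t)=\Exp\big(-\log(1-t)\,c\big)o,\qquad t<1,
\]
is a cubic. The speed of this curve is $|c|/(1-t)$. Below, $\chi$ denotes the Euler characteristic.

\begin{proposition}\label{prop:euler}
Let $G$ be a Lie group of dimension $n\ge2$ with a left-invariant metric, and let $\mathcal Z$ be the zero set of $B$ on the unit sphere $S^{n-1}\subset\g$. If $\chi(\mathcal Z)\ne\chi(S^{n-1})$, then $G$ has a blow-up direction.
\end{proposition}
\begin{proof}
The set $\mathcal Z$ is compact and real algebraic. For $\Sigma=S^{n-1}\setminus\mathcal Z$, Alexander duality gives $\chi(\Sigma)=(-1)^n(\chi(\mathcal Z)-\chi(S^{n-1}))\ne0$. The function $\beta=|B|$ is smooth on $\Sigma$, and $B$ is tangent to the sphere by \eqref{eq:B}. Consider the vector field
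\[
W=3B+\grad\beta
\]
on $\Sigma$, where the gradient is taken on the sphere.

The gradient inequality of {\L}ojasiewicz \cite{Loj} states that near a zero of a real analytic function $\phi$ one has $|\grad\phi|\ge c_0|\phi|^\theta$, for some $c_0>0$ and $\theta<1$. Apply it to $\phi=\beta^2$. By compactness, there is $\varepsilon>0$ such that $|\grad\beta|>3\beta$ wherever $0<\beta\le\varepsilon$. In this region
\[
d\beta(W)\ge|\grad\beta|\,\big(|\grad\beta|-3\beta\big)>0 .
\]
Thus $\{\beta\ge\varepsilon\}$ is a compact manifold with boundary and a deformation retract of $\Sigma$, and $W$ points inward along its boundary. By the Poincar\'e--Hopf theorem, $W$ vanishes at some $x\in\Sigma$.

The gradient of $\frac12|B|^2$ in $\g$ is $B'(x)^TB(x)$. Since $|B|^2$ is homogeneous of degree four,
\[
B'(x)^TB(x)=\beta\grad\beta+2\beta^2x=-3\beta B(x)+2\beta^2x .
\]
For $c=x/\beta(x)$ this reads $B'(c)^TB(c)=2c-3B(c)$. Put $\eta_*=c-B(c)$. Then \eqref{eq:B} gives $B'(c)^T\eta_*=-2\eta_*$. Therefore
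\[
\xi=\frac{c}{1-t},\qquad \eta=\frac{\eta_*}{(1-t)^2},\qquad m=0
\]
solve the reduced system with $K=\{e\}$ and $V=0$. Theorem \ref{thm:reduction} completes the proof.
\end{proof}

No Lipschitz potential removes such a singularity. The proof uses the Lyapunov--Perron method in logarithmic time.

\begin{proposition}\label{prop:persist}
Assume \textbf{H1}. Let $c$ be a blow-up direction and $V$ an $L$-Lipschitz potential. For every $g_0\in G$ and every sufficiently small $T>0$, the reduced system has a solution on $[0,T)$ with $g(0)=g_0$ and $(T-t)\xi(t)\to c$ as $t\to T$. In particular, it is incomplete.
\end{proposition}
\begin{proof}
Put $T-t=Te^{-s}$ and $z(s)=\delta_{T-t}w(t)$, and let $z_1$ be the first component of $z$. By \eqref{eq:scaling}, the system becomes
\[
z'=Q(z)-\diag(1,2,3)z+T^4e^{-4s}(0,0,F),\qquad g'=gz_1,\qquad F\in\F(g),
\]
for $s\ge0$. By \eqref{eq:R1}, the cubic defined by $c$ has $w(t)=\delta_{1/(1-t)}z_*$ for some $z_*$ with first component $c$. So $z_*$ is an equilibrium of the equation without force. For $y=z-z_*$ we obtain
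\[
y'=Ay+N(y)+T^4e^{-4s}(0,0,F),
\]
where $A$ is linear and $|N(y)|\le C_0|y|^2$ for $|y|\le1$.

Choose $\gamma\in(0,4)$ such that no eigenvalue of $A$ has real part $-\gamma$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $-\gamma$, and let $\|\phi\|_\gamma=\operatorname{ess\,sup}_{s\ge0}e^{\gamma s}|\phi(s)|$. The operator
\[
\mathcal G\phi(s)=\int_0^se^{(s-\sigma)A}\Pi_-\phi(\sigma)\,d\sigma-\int_s^\infty e^{(s-\sigma)A}\Pi_+\phi(\sigma)\,d\sigma
\]
satisfies $(\mathcal G\phi)'=A\mathcal G\phi+\phi$ and $\|\mathcal G\phi\|_\gamma+\|(\mathcal G\phi)'\|_\gamma\le C_1\|\phi\|_\gamma$. Fix $\varepsilon\in(0,1]$ with $C_0C_1\varepsilon\le\frac12$, and let $T$ satisfy $C_1LT^4\le\varepsilon/2$.

Let $\mathcal B$ be the set of Lipschitz curves $y$ with $\|y\|_\gamma\le\varepsilon$ and $\|y'\|_\gamma\le\varepsilon$. It is convex, and compact for locally uniform convergence. For $y\in\mathcal B$, let $g_y$ solve $g'=g(c+y_1)$ with $g(0)=g_0$, and set
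\[
\Phi(y)=\big\{\mathcal G\big(N(y)+T^4e^{-4s}(0,0,F)\big):\ F\text{ is a measurable selection of }\F(g_y)\big\}.
\]
By the choice of $\varepsilon$ and $T$, this is a nonempty convex subset of $\mathcal B$.

The graph of $\Phi$ is closed. Indeed, if $y_k\to y$, then $g_{y_k}\to g_y$ locally uniformly. Any selections $F_k$ of $\F(g_{y_k})$ have a subsequence converging weak-$*$ in $L^\infty$. The limit is a selection of $\F(g_y)$ by Mazur's lemma, since $\F$ is upper semicontinuous with closed convex values. The integrals defining $\mathcal G$ pass to the limit for each $s$, because their tails are uniformly small.

The Kakutani--Fan--Glicksberg theorem \cite{Glicksberg} states that a self-map of a nonempty compact convex subset of a locally convex space, with closed graph and nonempty convex values, has a fixed point. A curve $y\in\Phi(y)$ gives the required solution, since $y(s)\to0$.
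\end{proof}

\begin{remark}\label{rem:subgroup}
Let $K=\{e\}$, assume \textbf{H2}, and let $\mathfrak l$ be a subalgebra with $\I\mathfrak l=\mathfrak l$. Then $B(\mathfrak l)\subset\mathfrak l$ by \eqref{eq:inertia}, so the corresponding subgroup is totally geodesic. Cubics of a totally geodesic submanifold are cubics of the ambient space, because $D_t$ and $R$ restrict to it. Hence a blow-up direction of the subgroup is also one for $G$.
\end{remark}

\begin{corollary}\label{cor:compact}
On a non-abelian compact connected Lie group, every bi-invariant metric is a limit of left-invariant metrics whose reduced systems are incomplete for all Lipschitz potentials.
\end{corollary}
\begin{proof}
Choose a subalgebra $\mathfrak l\cong\so(3)$. Let $\I$ be the identity on $\mathfrak l^\perp$ and have three distinct eigenvalues close to $1$ on $\mathfrak l$. For $x\in\mathfrak l\setminus\{0\}$, the bracket $[\I x,x]$ vanishes exactly when $x$ is an eigenvector. So for $\mathfrak l$ we have $\chi(\mathcal Z)=6\ne\chi(S^2)$. Apply Proposition \ref{prop:euler}, Remark \ref{rem:subgroup} and Proposition \ref{prop:persist}.
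\end{proof}

\subsection{Example 2: Diagonal Metrics and Rigid Bodies on $\SO(n)$}

Let $E_{ij}=e_ie_j^T-e_je_i^T$. A left-invariant metric on $\SO(n)$ is \emph{diagonal} if $\I E_{ij}=\lambda_{ij}E_{ij}$ for some numbers $\lambda_{ij}=\lambda_{ji}>0$. Up to conjugation, every left-invariant metric on $\SO(3)$ is diagonal.

\begin{theorem}\label{thm:son}
For a diagonal metric on $\SO(n)$, $n\ge3$, and any Lipschitz potential, the following are equivalent.
\begin{enumerate}
\item[(a)] The reduced system is complete.
\item[(b)] There are no distinct $i,j,k$ for which $\lambda_{ij},\lambda_{jk},\lambda_{ik}$ are pairwise different, and no distinct $i,j,k,l$ with $\lambda_{ij}=\lambda_{jk}=\lambda_{kl}\ne\lambda_{ik}=\lambda_{il}=\lambda_{jl}$.
\item[(c)] There is a rooted tree with leaves $1,\dots,n$ such that $\lambda_{ij}$ depends only on the last common ancestor of $i$ and $j$.
\end{enumerate}
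\end{theorem}
\begin{proof}
The equivalence of (b) and (c), for any symmetric function on pairs, is the theorem of B\"ocker and Dress on symbolic ultrametrics \cite{BD}.

Assume (c). List the inner vertices as $v_1,\dots,v_k$, each after its descendants, and let $I_j$ be the set of leaves below $v_j$. Any two of these sets are nested or disjoint, so $\g_j=\so(I_1)+\dots+\so(I_j)$ is a subalgebra. The space $\h_j$ is spanned by those $E_{pq}$ for which $v_j$ is the last common ancestor of $p$ and $q$. The metric is thus a chain metric, and Proposition \ref{prop:chain} gives (a).

Suppose now that (b) fails. By Remark \ref{rem:subgroup} and Proposition \ref{prop:persist}, it suffices to verify the hypothesis of Proposition \ref{prop:euler} for the subalgebra on the three or four indices concerned. For three indices, $\mathcal Z$ consists of six points, as in Corollary \ref{cor:compact}.

For four indices, take $(i,j,k,l)=(1,2,3,4)$ and write elements of $\so(4)$ as $X+Y$, where
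\[
X=x_1E_{12}+x_2E_{23}+x_3E_{34},\qquad Y=y_1E_{13}+y_2E_{14}+y_3E_{24}.
\]
By \eqref{eq:inertia}, $B(X+Y)=0$ if and only if $[X,Y]=0$, that is,
\[
x_2y_1=x_2y_3=x_1y_2=x_3y_2=0,\qquad x_1y_3=x_3y_1,\qquad x_1y_1=x_3y_3 .
\]
The unit solutions with $X=0$ or $Y=0$ form two disjoint $2$-spheres. Suppose that $X\ne0$ and $Y\ne0$. If $x_2\ne0$ or $y_2\ne0$, then $x_1=x_3=y_1=y_3=0$. Otherwise the last two equations give $(x_3,y_3)=\pm(x_1,y_1)$. The remaining unit solutions therefore form three disjoint great circles, each with the four points where $X=0$ or $Y=0$ removed. So $\mathcal Z$ consists of two $2$-spheres with twelve edges attached, and $\chi(\mathcal Z)=4-12=-8\ne\chi(S^5)$.
\end{proof}

\begin{corollary}\label{cor:body}
Give $\SO(n)$ the rigid body metric $\operatorname{tr}(\dot R_1\mathbb M\dot R_2^T)$, where $\mathbb M$ is symmetric and positive definite. For any Lipschitz potential, the reduced system is complete if and only if $\mathbb M$ has at most two distinct eigenvalues. For $n=3$, this means that two principal moments of inertia coincide.
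\end{corollary}
\begin{proof}
We may take $\mathbb M=\diag(M_1,\dots,M_n)$, so that $\lambda_{ij}=M_i+M_j$. Three distinct eigenvalues violate (b). With at most two, the metric is a chain metric for $0\subset\so(k)\subset\so(k)\oplus\so(n-k)\subset\so(n)$.
\end{proof}

For instance, take the moments of inertia $2,3,4$. Under the usual identification of $\so(3)$ with $\R^3$, we have $B(x)=(-\frac12x_2x_3,\frac23x_1x_3,-\frac14x_1x_2)$. The vectors
\[
c=(\sqrt6,\,6\sqrt2,\,\sqrt3),\qquad \eta_*=c-B(c)=4(\sqrt6,\,\sqrt2,\,\sqrt3)
\]
satisfy $B'(c)^T\eta_*=-2\eta_*$, where the adjoint refers to the inner product $\diag(2,3,4)$. So $\Exp(-\log(1-t)c)$ is a cubic that makes infinitely many turns about a fixed axis before time $1$. Blow-up does not affect the existence of minimizers of \textbf{(P)}. It shows that the shooting map of Corollary \ref{cor:shooting} need not be defined everywhere.

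\subsection{Example 3: Homogeneous Spheres}

The round sphere $S^2$ is treated in \cite[Section 4.3]{GC}. The results above settle completeness for all homogeneous metrics on spheres.

\begin{corollary}\label{cor:spheres}
Consider a homogeneous Riemannian metric on a sphere of dimension at least two, and any Lipschitz potential. Every modified cubic extends to $\R$ if and only if the sphere is a geodesic orbit space for its connected isometry group.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. For necessity we use the classification of homogeneous metrics on spheres \cite{Ziller} and of the geodesic orbit metrics among them \cite{Nikonorov}. It shows that a homogeneous metric without the geodesic orbit property is isometric to an invariant metric on $S^{4k+3}=\Sp(k+1)/\Sp(k)$, $k\ge0$, whose restriction to the Hopf fiber $\Sp(1)$ has three distinct eigenvalues. The fiber through $o$ is the fixed point set of $\Sp(k)$, so it is totally geodesic. Its Lie algebra lies in $\h$, and contains a blow-up direction by Proposition \ref{prop:euler}. Proposition \ref{prop:persist} now gives a modified cubic that does not extend.
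\end{proof}

\section{Conclusions}

We have extended the reduction of the variational obstacle avoidance problem to locally Lipschitz potentials, which allows arbitrary closed obstacles and trajectories that meet the cut locus. When the group admits a bi-invariant metric, the geodesic orbit spaces are exactly those on which the Lie exponential map computes distances, and exactly those on which the reduced solutions obey the Euclidean speed bound. For other metrics the reduced equations may blow up in finite time, and they do so for every rigid body with three distinct moments of inertia.

Two questions remain open here. We have decided completeness for diagonal metrics on $\SO(n)$ and for spheres, but not for every compact homogeneous space. It would be useful to know whether completeness is always independent of the Lipschitz potential, as it is in these families. For groups without a bi-invariant metric, such as $\mathrm{SE}(3)$, Theorem \ref{thm:reduction} and the blow-up criterion still apply, but a substitute for the momentum bound \eqref{eq:mubound} is needed.

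\end{document}
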